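# Exact rates for the Lasso in mixture-of-experts regression models with independent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture-of-experts (MoE) models with soft-max gates and Gaussian experts are often fitted to high-dimensional data by the Lasso. The known $l_1$-oracle inequality controls its Kullback–Leibler loss at the slow rate $\sqrt{\ln p/n}$, up to logarithms. In sparse linear regression, a well-conditioned design improves this rate to $\ln p/n$. We show that the improvement fails for every number $K\ge2$ of experts, even with independent covariates. First, for a truth involving one binary covariate, the slow rate is a lower bound at every local minimizer, for every shrinkage penalty that is convex and symmetric in the gate slopes, however it is tuned. Second, we find the exact rate of the Lasso when the truth is an ordinary sparse linear regression. It is $(\ln p/n)^{2/3}$ if each relevant covariate takes at least three values. It is $(\ln p/n)^{2K/(4K-1)}$ if one of them is binary and the bound on the gates is large enough. In both settings, capping the penalty restores the rate $\ln p/n$ in squared Hellinger loss.

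**2020 Mathematics Subject Classification.** 62H30, 62J07.

## 1. Introduction

MoE models, due to Jacobs et al. [9], describe a response by $K$ regression models, the experts, whose weights, the gates, vary with the covariates. A common choice is Gaussian experts with linear means and soft-max gates. When the number $p$ of covariates exceeds the sample size $n$, the likelihood is usually penalized. Khalili [11] and Chamroukhi and Huynh [3] put Lasso or elastic net penalties on the slopes of the gates and experts.

Two kinds of guarantee are known for such estimators. Write
$$r=\sqrt{\ln p/n}.$$
For mixtures of regressions, Städler et al. [16] obtain the fast rate $r^2$ per nonzero slope, up to logarithms. They assume a restricted eigenvalue condition on the design, and a margin condition based on nondegenerate Fisher information. Meynet [13] and Devijver [6] drop both assumptions and obtain the slow rate $r$, up to logarithms. Nguyen, Nguyen, Chamroukhi and McLachlan [15] extend this $l_1$-oracle inequality to soft-max gates.

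These works impose the two assumptions together or drop them together. Yet the first concerns the observed design, while the second concerns the unknown density and fails at many points of the class studied in [15]. We therefore ask: *how fast is the Lasso in this class when the truth is sparse and the covariates are independent?*

One might expect $r^2$. In linear regression, the slow examples need correlated covariates [5, 21]. In overfitted mixtures, singular Fisher information slows the estimation of the parameters but not of the density [8, 14].

Our main contribution is to show that this expectation is wrong and to find the correct rates. In the worst case the rate remains $r$, and no convex symmetric penalty on the gates improves it. At a fixed sparse linear regression, the Lasso with regularization parameter $\lambda$ has Kullback–Leibler loss of exact order
$$\lambda^{4/3}\qquad\text{or}\qquad\lambda^{4K/(4K-1)},$$
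the latter when a relevant covariate is binary. The second rate approaches the slow rate as $K$ grows.

Section 2 sets out the model, Section 3 states the results, and Section 4 compares them with earlier work. Section 5 proves them, using lemmas established in Section 6. Section 7 concludes, and Appendix A collects known tools.

## 2. Notation and framework

### 2.1. Gaussian experts with soft-max gating functions

We use the model of [15] with a real response and fixed $K\ge2$. For $x\in\mathcal X=[0,1]^p$, let
$$s_\psi(y|x)=\sum_{k=1}^K g_k(x)\,\phi(y;v_k(x),\Sigma_k),\qquad g_k(x)=\frac{e^{w_k(x)}}{\sum_l e^{w_l(x)}},$$
where $w_k(x)=\gamma_{k0}+\gamma_k^\top x$ and $v_k(x)=\beta_{k0}+\beta_k^\top x$. Here $\phi(\cdot;v,\Sigma)$ is the Gaussian density with mean $v$ and variance $\Sigma$, and $\phi=\phi(\cdot;0,1)$. The *slopes* are the $\gamma_{kj}$ and $\beta_{kj}$ with $j\ge1$. We write $\|\psi\|_1$ for the sum of their absolute values and $\|\psi\|_0$ for the number that are nonzero.

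#### 2.1.1. Boundedness assumption on the parameters

The parameter set $\widetilde\Psi$ is defined by the following conditions for all $k$:
$$\sup_{x\in\mathcal X}(|\gamma_{k0}|+|\gamma_k^\top x|)\le A_\gamma,\qquad \sup_{x\in\mathcal X}(|\beta_{k0}|+|\beta_k^\top x|)\le A_\beta,\qquad a_\Sigma\le\Sigma_k^{-1}\le A_\Sigma. \tag{2.1}$$
The four bounds are fixed and positive, with $a_\Sigma<1<A_\Sigma$. The gates are then at least $e^{-2A_\gamma}/K$. Also $\|\psi\|_1$ is bounded, since
$$\sup_{x\in\mathcal X}|u^\top x|=\max(\|u^+\|_1,\|u^-\|_1). \tag{2.2}$$

#### 2.1.2. Independent covariates

Fix $d\ge1$ and nondegenerate laws $\nu_1,\dots,\nu_d,\nu$ on $[0,1]$. The entries $x_{ij}$ are independent, with law $\nu_j$ for $j\le d$ and law $\nu$ otherwise. Given the design, the $Y_i$ are independent with densities $s_0(\cdot|x_i)$. We assume
$$n\le p\le e^{\sqrt n},\qquad\text{so that}\qquad \sqrt{\ln n/n}\le r\le n^{-1/4}.$$
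"With high probability" means with probability tending to one as $n\to\infty$.

For a polynomial $Q$, let $[Q]$ be the sum of the absolute values of its coefficients. By Hoeffding's inequality and a union bound over monomials, with high probability
$$\Big|\frac1n\sum_iQ(x_i)-\mathbb EQ(x_i)\Big|\le Cr[Q]\quad\text{whenever }\deg Q\le4. \tag{2.3}$$
Applied to the empirical variance of $u^\top x$, this gives the restricted eigenvalue property
$$\frac1n\sum_i(u_0+u^\top x_i)^2\ge c\|u\|_2^2-Cr\|u\|_1^2\quad\text{for all }u_0,u. \tag{2.4}$$

### 2.2. Losses and penalized maximum likelihood estimators

Let $h^2(s,t)=\int(\sqrt s-\sqrt t)^2\le \mathrm{KL}(s,t)$. We write $h_n^2$ and $\mathrm{KL}_n$ for the averages of these losses over $x_1,\dots,x_n$. Put $L_n(s)=-n^{-1}\sum_i\ln s(Y_i|x_i)$.

The Lasso $\hat s^L(\lambda)$ is given by any minimizer of $L_n(s_\psi)+\lambda\|\psi\|_1$ over $\widetilde\Psi$. The capped estimator $\hat s^{\rm cap}(\lambda)$ uses instead the penalty
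$$\Omega_\lambda(\psi)=\sum_{\text{slopes }\theta}\min(\lambda|\theta|,\lambda^2).$$

Call a real function $\mathrm{pen}$ of the slopes and variances *gate-convex* if:

- it does not increase when any one slope moves towards zero;
- it is convex in $(\gamma_1,\dots,\gamma_K)$, and unchanged by permuting the coordinates of any one $\gamma_k$.

This allows Lasso, ridge, elastic net and sorted $l_1$ penalties on the gates, with separate tuning for each gate. The penalty on the experts need not be convex. In particular, the Lasso and elastic net criteria of [3, 11, 15] are covered.

## 3. Exact rates for the Lasso estimator

We begin with the worst case. Let $d=1$, let $\nu_1$ be Bernoulli$(\rho)$, and let $\nu$ have mean $\mu$ and variance $\sigma^2$. Put
$$\epsilon=\sigma r,\qquad\delta=\sqrt\epsilon,\qquad\alpha_0=\tfrac23A_\gamma,\qquad\alpha_1=\tfrac56A_\gamma .$$
Fix distinct $\Sigma_3^*,\dots,\Sigma_K^*\in(1,1/a_\Sigma)$. The truth depends only on the first covariate. When that covariate equals $t\in\{0,1\}$, its parameters are
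$$\begin{aligned}
w&=(\alpha_t,\,-\alpha_t,\,\ln\cosh\alpha_t,\dots,\ln\cosh\alpha_t),\\
v&=\tfrac13A_\beta(1-t)\,(-1,\,1,\,0,\dots,0),\\
\Sigma&=(1-\delta,\,1+\delta,\,\Sigma^*_3,\dots,\Sigma^*_K).
\end{aligned} \tag{3.1}$$
For large $n$ this defines a point of $\widetilde\Psi$. Its first two gates equal $(1\pm\tanh\alpha_t)/K$, and the others equal $1/K$. The $K$ experts have well-separated parameters, but the first two regression lines meet at $t=1$.

**Theorem 3.1** (The slow rate is attained). *There are $c_*,\bar\rho>0$, depending only on $K$, the bounds in (2.1) and the chosen $\Sigma_k^*$, with the following property. Fix $\rho\in(0,\bar\rho]$ and any $\nu$, and let $s_0$ be given by (3.1). With high probability, simultaneously for all gate-convex penalties and all local minimizers $\hat\psi$ of $L_n(s_\psi)+\mathrm{pen}(\psi)$ over $\widetilde\Psi$,*
$$\mathrm{KL}_n(s_0,s_{\hat\psi})\ge h_n^2(s_0,s_{\hat\psi})\ge c_*\rho\sigma\sqrt{\frac{\ln p}{n}} .$$

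The penalty may thus be chosen with knowledge of both the data and the truth. One may take $\nu=\nu_1$, so that all entries of the design are i.i.d.

Next we consider a truth that does not change with $n$:
$$s_0(y|x)=\phi(y;b_0+b^\top x,1),\qquad b=(b_1,\dots,b_d,0,\dots,0), \tag{3.2}$$
where $b_1,\dots,b_d\ne0$ and $|b_0|+\|b\|_1<A_\beta$. It belongs to the model, with $K$ identical experts.

Let $H_l$ be the monic Hermite polynomials for $\phi$. Let $a_1^*,\dots,a_K^*$ be the zeros of $H_K$, and let $\pi_k^*=K!/H_K'(a_k^*)^2$ be the Gauss–Hermite weights.

**Theorem 3.2** (Exact rates at a linear regression). *Let $s_0$ be given by (3.2), and consider two cases.*

1. *One of $\nu_1,\dots,\nu_d$ has exactly two support points, and $e^{2A_\gamma}>\max_k\pi_k^*/\min_k\pi_k^*$. Set $D=4K$.*
2. *Each of $\nu_1,\dots,\nu_d$ has at least three support points. Set $D=4$.*

*In either case there are $c,C,C_0,\lambda_0>0$, independent of $n$ and $p$, such that with high probability, for all $\lambda\in[2C_0r,\lambda_0]$ and all Lasso solutions,*
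$$c\,\lambda^{D/(D-1)}\le h_n^2(s_0,\hat s^L(\lambda))\le\mathrm{KL}_n(s_0,\hat s^L(\lambda))\le C\,\lambda^{D/(D-1)} .$$

The condition on $A_\gamma$ is automatic for $K=2$ and reads $A_\gamma>\ln2$ for $K=3$. At $\lambda=2C_0r$, the exponents of $\ln p/n$ in case 1 are $4/7,\ 6/11,\ 8/15,\dots$ for $K=2,3,4,\dots$

The following benchmark is obtained by the rounding method of Barron et al. [1]; see also [4].

**Proposition 3.3.** *Let $s_0=s_{\psi_0}$ with $\psi_0\in\widetilde\Psi$. For any design in $\mathcal X^n$, with probability at least $1-1/p$, for all $\lambda\ge C_0r$,*
$$h_n^2(s_0,\hat s^L(\lambda))\le2\lambda\|\psi_0\|_1+2\lambda^2,\qquad h_n^2(s_0,\hat s^{\rm cap}(\lambda))\le2\lambda^2(\|\psi_0\|_0+1).$$

Hence the Hellinger bound in Theorem 3.1 has the exact order in $n$ and $p$. Moreover, the truths in both theorems can be estimated at rate $r^2$.

## 4. Discussion and comparisons

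The inequalities of [6, 13, 15] are upper bounds, and van de Geer [18] reduces the admissible $\lambda$ to order $r$ for mixtures of regressions. Theorem 3.1 shows that the slow rate cannot be improved by assuming restricted eigenvalues. Theorem 3.2 quantifies the loss when only the margin condition fails. Its range contains the smallest $\lambda$ allowed in [15], which has order $r(\ln n)^2$.

For linear regression, Dalalyan et al. [5] and Zhang et al. [21] prove lower bounds of order $n^{-1/2}$ on specially correlated designs. The latter cover all convex coordinate-separable penalties. Theorem 3.1 uses independent covariates, includes the factor $\sqrt{\ln p}$, and allows nonseparable penalties. The two classes of penalties are not nested, because we require symmetry. Our proof opposes shrinkage bias to the fitting of noise, as Bellec [2] does for least squares.

For overfitted Gaussian mixtures, Ho and Nguyen [8] relate parameter rates to a system of polynomial equations, and [14] treats soft-max gates. Zhang and Zhang [22] prove that the system has order $2K$. Feature selection in overspecified mixtures of regressions is studied in [12]. We use the rigidity result of [22] and deform its Gauss–Hermite solution. The deformation is needed because the symmetric solution leaves the $l_1$ norm unchanged. The deformed solution lowers it, and this transfers the singular exponent from the parameters to the fitted density.

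Fractional powers of $\lambda$ also occur in upper bounds derived from Łojasiewicz inequalities [7]. We know of no earlier matching bounds for the MoE Lasso. That concave penalties can give fast prediction rates under weak assumptions is familiar from linear regression [20].

The results have the following limits. The truth in Theorem 3.1 depends on $n$ through $\delta$. That theorem does not cover covariate-specific weights on the gates, as in the adaptive Lasso, or groups across gates. Theorem 3.2 relies on (2.1), which prevents an expert from being switched off. Proposition 3.3 concerns global minimizers and makes no computational claim.

## 5. Proofs of the main results

We first outline the arguments. In Theorem 3.1, an accurate fit needs a gate slope of order one on the first covariate. Convexity and symmetry then force the score of that slope to dominate the scores of many irrelevant covariates, which have order $\epsilon$. This is impossible, because two experts nearly coincide where the first covariate equals one.

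In Theorem 3.2, the likelihood weights the experts by their gates, whereas the penalty counts them equally. Splitting the true expert unevenly by an amount $t$ saves order $\lambda t$ in penalty and costs order $t^D$ in likelihood. No split is cheaper.

In the proof of Theorem 3.1, the constants $c,C$ do not depend on $\rho$, $\nu$, or the number $\kappa$ below. The terms $o(1)$, and the meaning of "large $n$", may depend on them. In the proof of Theorem 3.2, constants may depend on all fixed quantities.

### 5.1. Additional notation

This notation concerns Theorem 3.1, where we assume $\rho\le1/2$. At a given $x$, the density $s_\psi(\cdot|x)=f_\eta$ is determined by
$$\eta=((w_k-w_K)_{k<K},v,\Sigma),$$
which lies in a fixed compact box $E$. On $E$, derivatives of $\ln f_\eta(y)$ in $\eta$ of order $l=1,2,3$ are bounded by $C(1+y^{2l})$. Indeed, log-sum-exp has bounded derivatives, and each derivative of $\ln(g_k\phi_k)$ is $O(1+y^2)$, where $\phi_k=\phi(\cdot;v_k,\Sigma_k)$.

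Let $I_t=\{i:x_{i1}=t\}$, and let $\mathrm{av}_t$ denote the average over $I_t$. Put $\rho_1=\rho$, $\rho_0=1-\rho$, and $z_{ij}=x_{ij}-\mu$ for $j\ge2$. Let $\eta_*^t$ be the true parameter on $I_t$.

For $\psi\in\widetilde\Psi$, let $\eta_i$ and $\bar\eta^t$ be its parameters at $x_i$ and at $\bar x^t=(t,\mu,\dots,\mu)$. Write $\bar g^t,\bar v^t$ for its gates and means at $\bar x^t$. For $i\in I_t$,
$$\eta_i=\bar\eta^t+\xi_i,\qquad\xi_i=\sum_{j\ge2}z_{ij}\theta_j,\qquad\sum_{j\ge2}|\theta_j|\le C.$$
Set $V=\sigma^2\sum_{j\ge2}|\theta_j|^2$. For functions of $y$, set $\|F\|=\int(1+y^4)|F(y)|\,dy$.

The scores of $w_k$ and $v_k$ are
$$u_k(y;\eta)=g_k\Big(\frac{\phi_k}{f_\eta}-1\Big)\in[-1,1],\qquad \chi_k(y;\eta)=\frac{g_k\phi_k}{f_\eta}\,\frac{y-v_k}{\Sigma_k}.$$
With $x_{i0}=1$, define
$$G_{kj}=-\frac{\partial L_n}{\partial\gamma_{kj}}=\frac1n\sum_ix_{ij}u_k(Y_i;\eta_i),\qquad B_k=-\frac{\partial L_n}{\partial\beta_{k1}}=\frac1n\sum_{i\in I_1}\chi_k(Y_i;\eta_i).$$
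Note that $\sum_kG_{kj}=0$. Finally, put $\varsigma_1=1$, $\varsigma_2=-1$ and $N=\lceil n^{2/3}\rceil$.

### 5.2. Main propositions used in the proof of Theorem 3.1

Let $\mathcal F$ consist of $1$, $1+y^6$, and all first and second partial derivatives of $\ln f_\eta(y)$ in $\eta$, for $\eta\in E$.

**Lemma 5.1.** *The event $\mathcal T$ on which the following statements hold has high probability.*

- **(T1)** *For $t=0,1$, $\rho_t/2\le|I_t|/n\le2\rho_t$ and $n^{-1}\sum_{I_t}(1+Y_i^6)^2\le C\rho_t$. Also $\max_i|Y_i|\le\ln n$.*
- **(T2)** *For $t=0,1$, $F\in\mathcal F$ and $\deg Q\le4$,*
$$\Big|\frac1n\sum_{I_t}F(Y_i)\{Q(z_i)-\mathbb EQ(z_i)\}\Big|\le C\sqrt{\rho_t}\,\epsilon\,[Q].$$
- **(T3)** *For all $\eta\in E$,*
$$\Big|\frac1n\sum_{I_1}\Big\{\nabla\ln f_\eta(Y_i)-\int(\nabla\ln f_\eta)f_{\eta_*^1}\Big\}\Big|\le\sqrt\rho\,\epsilon.$$
- **(T4)** *For $k=1,2$, the set $J_k$ of indices $j\ge2$ with $\varsigma_kn^{-1}\sum_{I_0}z_{ij}u_k(Y_i;\eta_*^0)\ge c\epsilon$ has at least $2N$ elements.*
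- **(T5)** *Every $J\subset\{2,\dots,p\}$ of size $N$ satisfies $n^{-1}\sum_i(N^{-1}\sum_{j\in J}z_{ij})^2\le N^{-1}+2r^2$.*

**Proposition 5.2** (Parameters of an accurate fit). *There is $\kappa\in(0,1]$, independent of $\rho$ and $\nu$, such that the following holds on $\mathcal T$ for large $n$. If $\psi\in\widetilde\Psi$ and $h_n^2(s_0,s_\psi)\le\kappa^2\rho\epsilon$, then after relabelling the experts*
$$V\le C\epsilon,\qquad|\bar\eta^0-\eta_*^0|+|\bar v^1|^2+\|f_{\bar\eta^1}-f_{\eta_*^1}\|\le C\delta. \tag{5.1}$$
*Moreover,*
$$\begin{gathered}
\beta_{11}>0>\beta_{21},\qquad w_1(\bar x^0)>0>w_2(\bar x^0),\\
\gamma_{11}-\gamma_{21}\ge c,\qquad\gamma_{11}>\gamma_{k1}>\gamma_{21}\quad(k\ge3).
\end{gathered} \tag{5.2}$$

**Proposition 5.3** (Scores of an accurate fit). *On $\mathcal T$, for large $n$, suppose that (5.1) holds and that $B_1\ge0\ge B_2$. Then*
$$G_{11}/\bar g_1^1-G_{21}/\bar g_2^1\le C\sqrt\rho\,\epsilon. \tag{5.3}$$
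*Also, for $k=1,2$ and every $J\subset J_k$ of size $N$,*
$$\frac{\varsigma_k}N\sum_{j\in J}(G_{kj}-\mu G_{k0})\ge(c-C\sqrt\rho)\epsilon. \tag{5.4}$$

**Lemma 5.4.** *At a local minimizer for a gate-convex penalty, for all $k$ and all $j\ge2$:*

- **(a)** *$\gamma_{k1}G_{k1}\ge0$ and $\beta_{k1}B_k\ge0$.*
- **(b)** *$(\gamma_{k1}-\gamma_{kj})(G_{k1}-G_{kj})\ge0$.*
- **(c)** *If $\varsigma=\pm1$, $\varsigma\gamma_{k1}>0$ and $\varsigma w_k(\bar x^0)>0$, then $\varsigma(G_{k0}+G_{k1})\ge0$.*

The propositions are proved in Sections 5.5 and 5.6, and the lemmas in Section 6.

### 5.3. Proof of Theorem 3.1

Work on $\mathcal T$, and suppose that a local minimizer has $h_n^2\le\kappa^2\rho\epsilon$. Relabel it as in Proposition 5.2, which preserves the conclusions of Lemma 5.4. By (5.2) and Lemma 5.4(a), $B_1\ge0\ge B_2$, so Proposition 5.3 applies.

We claim that $G_{11}\ge0$. If $\gamma_{11}>0$, this is Lemma 5.4(a). Otherwise (5.2) gives $\gamma_{k1}<0$ for all $k\ne1$, and so $G_{11}=-\sum_{k\ne1}G_{k1}\ge0$. Symmetrically, $G_{21}\le0$. Hence (5.3) yields
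$$|G_{11}|+|G_{21}|\le C\sqrt\rho\,\epsilon. \tag{5.5}$$

By (5.2), some $k\in\{1,2\}$ has $\varsigma_k\gamma_{k1}\ge c/2$. Since $\|\gamma_k\|_1\le C$, only boundedly many $j$ have $|\gamma_{kj}|\ge c/2$. Choose $J\subset J_k$ of size $N$ avoiding them.

Lemma 5.4(b) gives $\varsigma_kG_{k1}\ge\varsigma_kG_{kj}$ for $j\in J$. Lemma 5.4(c) gives $\varsigma_kG_{k1}\ge-\varsigma_kG_{k0}$. Therefore, by (5.4),
$$(1+\mu)\varsigma_kG_{k1}\ge(c-C\sqrt\rho)\epsilon.$$
This contradicts (5.5) when $\rho\le\bar\rho$ and $\bar\rho$ is small enough. The theorem follows with $c_*=\kappa^2$. ∎

### 5.4. Proofs of Proposition 3.3 and Theorem 3.2

We need three further lemmas.

**Lemma 5.5.** *There is $C_0\ge1$, depending only on $K$ and (2.1), such that for any design, with probability at least $1-1/p$, all $\psi\in\widetilde\Psi$ satisfy*
$$\tfrac12h_n^2(s_0,s_\psi)\le L_n(s_\psi)-L_n(s_0)+C_0\{\Omega_r(\psi)+r^2\}.$$

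For $\lambda\ge C_0r$ we have $C_0\Omega_r\le\Omega_\lambda\le\lambda\|\cdot\|_1$ and $C_0r^2\le\lambda^2$. Comparing each minimizer with $\psi_0$ therefore proves Proposition 3.3.

For weights $\pi$ and vectors $a,e\in\mathbb R^K$, define $m_l$ by
$$\sum_k\pi_k\exp(a_ku+e_ku^2/2)=\sum_{l\ge0}m_lu^l/l!. \tag{5.6}$$
Replacing $(a,e)$ by $(ta,t^2e)$ multiplies $m_l$ by $t^l$.

**Lemma 5.6.** *Let $f=\sum_k\pi_k\phi(\cdot;a_k,1+e_k)$, where $\pi_k\ge e^{-2A_\gamma}/K$, $|a_k|\le2A_\beta$, and the variances obey (2.1). Put $\tau=\max_k\max(|a_k|,|e_k|^{1/2})$ and $M=\max_{1\le l\le2K}|m_l|$. Then*
$$c\tau^{2K}\le M\le Ch(\phi,f),\qquad\mathrm{KL}(\phi,f)\le Ch^2(\phi,f).$$
*If $\tau$ is small enough, then also $\int(\phi-f)^2/f\le CM^2$.*

**Lemma 5.7** (An uneven split). *In each case of Theorem 3.2 there are weights $\pi$ with $\max_k\pi_k/\min_k\pi_k<e^{2A_\gamma}$, and vectors $a,e$, such that*
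$$\sum_ka_k>0,\qquad m_l=0\quad(1\le l<D/2).$$
*In case 2 one can take $e=0$.*

*Step 1: a competitor.* In case 1, number the covariates so that the first is two-valued. In both cases, let $\zeta(x)$ be the affine function of the first covariate equal to $1$ and $-1$ at the smallest and largest support points of $\nu_1$. Let $\psi_t$ have constant gates $\pi$, zero gate slopes, and
$$v_k(x)=b_0+b^\top x+t\,a_k\operatorname{sign}(b_1)\zeta(x),\qquad\Sigma_k=1+t^2e_k.$$
For small $t>0$ we have $\psi_t\in\widetilde\Psi$ and $\|\psi_t\|_1=K\|b\|_1-ct$.

At every design point the centred mixture has $M\le Ct^{D/2}$. In case 1 this uses $\zeta=\pm1$, and in case 2 it uses $e=0$. By Lemma 5.6, conditionally on the design,
$$\mathbb E\,e^{n\{L_n(s_{\psi_t})-L_n(s_0)\}}=\prod_i\int\frac{s_0^2(y|x_i)}{s_{\psi_t}(y|x_i)}\,dy\le e^{Cnt^D}.$$
By Markov's inequality, with probability at least $1-n/p^2$, all sufficiently small $t=2^{-l}$ with $1\le l\le n$ satisfy
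$$L_n(s_{\psi_t})-L_n(s_0)\le Ct^D+2r^2. \tag{5.7}$$
From now on assume (2.3), (5.7) and the conclusion of Lemma 5.5.

*Step 2: the basic inequality.* For a Lasso solution $\hat\psi$, write $h_n=h_n(s_0,s_{\hat\psi})$, $\omega_{k0}=\hat\beta_{k0}-b_0$ and $\omega_k=\hat\beta_k-b$. Set
$$U=\sum_k\sum_{j=1}^d|\omega_{kj}|,\qquad R=\sum_k\Big(\|\hat\gamma_k\|_1+\sum_{j>d}|\omega_{kj}|\Big).$$
Then $\|\hat\psi\|_1\ge K\|b\|_1-U+R$ and $C_0\Omega_r(\hat\psi)\le\lambda R/2+Cr^2$. Comparing $\hat\psi$ with $\psi_t$ gives
$$\tfrac12h_n^2+\tfrac12\lambda R+c\lambda t-Ct^D-Cr^2\le\lambda U.$$
Choose a dyadic $t$ comparable to a small multiple of $\lambda^{1/(D-1)}$. Since $r^2=o(\lambda^{D/(D-1)})$ uniformly for $\lambda\ge r$,
$$\tfrac12h_n^2+\tfrac12\lambda R+c\lambda^{D/(D-1)}\le\lambda U. \tag{5.8}$$
In particular $R\le2U$ and $U\ge c\lambda^{1/(D-1)}$.

It now suffices to prove
$$U^D\le Ch_n^2. \tag{5.9}$$
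Indeed, (5.9) and the lower bound on $U$ give $h_n^2\ge c\lambda^{D/(D-1)}$. Also $h_n^2\le2\lambda U\le C\lambda h_n^{2/D}$, which gives the matching upper bound. Lemma 5.6 transfers that upper bound to $\mathrm{KL}_n$.

*Step 3: case 1.* Since $\|\omega_k\|_1\le3U$, (2.4) implies
$$\frac1n\sum_i\sum_k(\omega_{k0}+\omega_k^\top x_i)^2\ge cU^2.$$
Apply Lemma 5.6 at each $x_i$, followed by Jensen's inequality. This gives $U^{4K}\le Ch_n^2$ in both cases, and proves (5.9) in case 1.

*Step 4: case 2.* Put $\hat e_k=\hat\Sigma_k-1$ and $\iota=U+\max_k(|\omega_{k0}|+|\hat e_k|)$. As $U$ is bounded, (5.8) gives $h_n^2\le C\lambda$. Use Step 3, and apply Lemma 5.6 at a design point whose Hellinger distance is at most $h_n$. Together these give $\iota\le C\lambda^{1/(4K)}$.

At $x$, the coefficient $m_2$ of the centred fit is
$$m_2(x)=\sum_k\hat g_k(x)\{(\omega_{k0}+\omega_k^\top x)^2+\hat e_k\}.$$
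Expand it to second order in the variables $\hat\gamma_k^\top x$ and $\omega_k^\top x$, all bounded by $3U$. At zero, every second derivative involving a gate variable is $O(\iota)$, and third derivatives are bounded. Thus
$$m_2(x)=\ell(x)+\sum_k\hat g_k(0)(\omega_k^\top x)^2+O(\iota U^2),$$
where $\ell$ is affine and $[\ell]\le C$.

For $j\le d$, let $P_j$ be the monic quadratic orthogonal to affine functions in $L^2(\nu_j)$. Its norm is positive because $\nu_j$ has at least three support points. By independence, $P_j(x_{ij})$ is orthogonal to every monomial in $x_i$ of degree at most two except $x_{ij}^2$.

Multiply the expansion by $P_j(x_{ij})$, average over $i$, and sum over $j\le d$. Lemma 5.6 and (2.3) give
$$Ch_n\ge cU^2-Cr-C\iota U^2.$$
Here $U^2\ge c\lambda^{2/3}\gg r$, and $\iota$ is small when $\lambda_0$ is small. Hence $h_n\ge cU^2$, which is (5.9). ∎

### 5.5. Proof of Proposition 5.2

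Let $h_i$ be the Hellinger distance at $x_i$. By (T1), $\mathrm{av}_th_i^2\le2\kappa^2\epsilon$ for $t=0,1$.

*Step 1: consistency and labels.* Let $\eta_\infty^t$ be the parameter (3.1) with $\delta=0$. By Lemma A.1, $f_\eta=f_{\eta_\infty^1}$ forces $v=0$. Likewise, $f_\eta=f_{\eta_\infty^0}$ forces $\eta$ to be a relabelling of $\eta_\infty^0$.

We combine this with compactness of $E$ and Markov's inequality. Outside a fraction $o(1)$ of the indices, $v(x_i)=o(1)$ on $I_1$, and $\eta_i$ is within $o(1)$ of a relabelling of $\eta_\infty^0$ on $I_0$. By (T2),
$$|\bar v^1|^2+\sigma^2\sum_k\sum_{j\ge2}\beta_{kj}^2=\mathrm{av}_1|v(x_i)|^2+o(1)=o(1).$$
A second application of (T2) gives $\mathrm{av}_0|v(x_i)-\bar v^0|^2=o(1)$.

The pairs $(v_k,\Sigma_k)$ in $\eta_\infty^0$ are distinct. The relabelling is therefore the same outside a fraction $o(1)$ of $I_0$, and we adopt it. Put $W=|\bar\eta^0-\eta_*^0|^2+V$. Then
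$$W=\mathrm{av}_0|\eta_i-\eta_*^0|^2+O(\epsilon)=o(1).$$

*Step 2: the irrelevant covariates.* By Lemma A.1, the first derivatives of $f_\eta$ at $\eta_\infty^0$ are linearly independent. Hence, for large $n$ and $\eta$ in a neighbourhood of $\eta_*^0$ of fixed radius,
$$|\eta-\eta_*^0|\le C\int|f_\eta-f_{\eta_*^0}|. \tag{5.10}$$
It follows that, on all of $E$,
$$|\eta-\eta_*^0|^2\le Ch^2(f_\eta,f_{\eta_*^0})+C|\eta-\eta_*^0|^4.$$
Average this over $I_0$ and use (T2). For fixed coefficients, independence gives $\mathbb E|\xi_i|^4\le C(\sum_j|\theta_j|^2)^2$. We obtain $W\le C\epsilon+C\sigma^{-4}W^2$. Since $W=o(1)$, it follows that $W\le C\epsilon$.

*Step 3: averaging within each group.* The Cauchy–Schwarz inequality gives $\|f_{\eta_i}-f_{\eta_*^t}\|\le Ch_i$ on $I_t$. Taylor's formula and (T2) give
$$\|\mathrm{av}_tf_{\eta_i}-f_{\bar\eta^t}\|\le C|\mathrm{av}_t\xi_i|+C\,\mathrm{av}_t|\xi_i|^2\le C\epsilon/\sqrt\rho=o(\delta).$$
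Combining these bounds, and then using (5.10),
$$\|f_{\bar\eta^t}-f_{\eta_*^t}\|\le C\kappa\delta\quad(t=0,1),\qquad|\bar\eta^0-\eta_*^0|\le C\kappa\delta. \tag{5.11}$$

*Step 4: the gates on $I_1$.* Write $g=\bar g^1$ and $v=\bar v^1=o(1)$. For $k\ge3$, let $\varphi_k=\phi(\cdot;0,\Sigma_k^*)$. The fitted variances do not depend on $x$, so (5.11) places them within $C\kappa\delta$ of the true ones. Taylor's formula and the heat equation give
$$\begin{aligned}
f_{\bar\eta^1}-f_{\eta_*^1}={}&(g_1+g_2-2/K)\phi-(g_1v_1+g_2v_2)\phi'+\tfrac12\Gamma\phi''\\
&+\sum_{k\ge3}\{(g_k-1/K)\varphi_k-g_kv_k\varphi_k'+\tfrac12g_kv_k^2\varphi_k''\}+O(\kappa\delta+|v|^3)
\end{aligned}$$
in the norm $\|\cdot\|$, where
$$\Gamma=g_1v_1^2+g_2v_2^2-\delta\{g_1-g_2-\tfrac2K\tanh\alpha_1\}.$$

By Lemma A.1 and (5.11), every displayed coefficient is $O(\kappa\delta+|v|^3)$. The coefficients of the second derivatives give $|v|^2\le C\delta+C|v|^3$, so $|v|^2\le C\delta$. This completes (5.1), and shows that all the coefficients are $O(\kappa\delta)$.

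In particular, $g_k=1/K+o(1)$ for $k\ge3$. Since $g_1v_1^2+g_2v_2^2\ge0$, the bound on $\Gamma$ gives
$$g_1-g_2\ge\tfrac2K\tanh\alpha_1-C\kappa.$$
Fix $\kappa$ small, and recall that $\alpha_1>\alpha_0$. Then $\ln(\bar g_k^1/\bar g_k^0)$ is at least $c$ for $k=1$, at most $-c$ for $k=2$, and $o(1)$ otherwise. It equals $\gamma_{k1}$ up to a term independent of $k$. This proves the second line of (5.2).

Finally, for $k=1,2$ we have $\beta_{k1}=\bar v_k^1-\bar v_k^0=\varsigma_kA_\beta/3+o(1)$. Also $w_1(\bar x^0)-w_2(\bar x^0)=4A_\gamma/3+o(1)$, while $|w_k|\le A_\gamma$. This proves the first line. ∎

### 5.6. Proof of Proposition 5.3

Let $\Delta=\bar v_1^1-\bar v_2^1$. Since $B_1\ge0\ge B_2$, we can choose $l\in\{1,2\}$ with $\Delta B_l\le0$. Define
$$T(y;\eta)=\frac{u_1(y;\eta)}{\bar g_1^1}-\frac{u_2(y;\eta)}{\bar g_2^1}-\Delta\frac{\chi_l(y;\eta)}{\bar g_l^1}.$$
The left side of (5.3) is at most $n^{-1}\sum_{I_1}T(Y_i;\eta_i)$. At $\eta=\bar\eta^1$,
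$$T=\{\phi_1-\phi_2-\Delta\phi_l\,(y-v_l)/\Sigma_l\}/f_{\bar\eta^1}.$$

By (5.1), both $\ell=\ln(\phi_1/\phi_2)$ and $\Delta(y-v_l)/\Sigma_l$ equal $\Delta y+O(\delta(1+y^2))$, and $\Delta^2\le C\delta$. Moreover,
$$|\phi_1-\phi_2-\ell\phi_l|\le\tfrac12\ell^2\max(\phi_1,\phi_2),\qquad\phi_k\le Cf_{\bar\eta^1}.$$
Thus $|T(y;\bar\eta^1)|\le C\delta(1+y^4)$. Scores have mean zero, so
$$\Big|\int T(\cdot;\bar\eta^1)f_{\eta_*^1}\Big|\le C\delta\|f_{\eta_*^1}-f_{\bar\eta^1}\|\le C\epsilon .$$

Now expand $n^{-1}\sum_{I_1}T(Y_i;\bar\eta^1+\xi_i)$ in $\xi_i$. The constant term is $O(\rho\epsilon+\sqrt\rho\,\epsilon)$ by the last display and (T3). The linear term is $O(\sqrt\rho\,\epsilon)$ by (T2). By (T1) and (T2), the remainder is at most
$$\frac Cn\sum_{I_1}(1+Y_i^6)|\xi_i|^2\le C\rho V+C\sqrt\rho\,\epsilon.$$
This proves (5.3).

For (5.4), put $\bar z_i=N^{-1}\sum_{j\in J}z_{ij}$. The left side is $\varsigma_kn^{-1}\sum_i\bar z_iu_k(Y_i;\eta_i)$. Replace $\eta_i$ by $\eta_*^0$ on $I_0$ and by $\bar\eta^1$ on $I_1$. By (5.1) and (T2), the mean squared displacement is at most $C\epsilon$. By (T1), (T5) and the Cauchy–Schwarz inequality, the sum changes by at most
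$$C(n^{-1/3}+r)(\ln n)^4\sqrt\epsilon=o(\epsilon).$$
After the replacement, $I_0$ contributes at least $c\epsilon$ by (T4), and $I_1$ contributes $O(\sqrt\rho\,\epsilon)$ by (T2). ∎

## 6. Proofs of technical lemmas

### 6.1. Proof of Lemma 5.1

Statement (T1) follows from Chebyshev's inequality and Gaussian tails. The functions in (T3) are Lipschitz in $\eta\in E$, with envelope and Lipschitz constant $C(1+y^4)$. The bracketing maximal inequality [19, Example 19.7 and Corollary 19.35] makes the supremum $O_P(n^{-1/2})=o_P(\epsilon)$.

Now condition on $(x_{i1},Y_i)_{i\le n}$ satisfying (T1). The $z_{ij}$ are independent of these variables.

For (T2), it suffices to treat nonconstant monomials. Each is bounded by one and has variance at most $\sigma^2$. Apply Bernstein's inequality, with a union bound over the monomials and a $1/n$-net of $E$. There are at most $p^C$ cases, so with high probability the deviation is at most
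$$C\sqrt{\rho_t}\,\sigma r+Cr^2(\ln n)^6+C/n.$$
The last term accounts for the net, and the last two terms are $o(\epsilon)$.

For (T4), the function $u_k(\cdot;\eta_\infty^0)$ is continuous and nonzero. Hence $\sum_{I_0}u_k(Y_i;\eta_*^0)^2\ge cn$ with high probability. Lemma A.3 with $x^2=(\ln p)/8$ then shows that each $j$ belongs to $J_k$ with conditional probability at least $p^{-1/8}$. These events are independent over $j$, and $(p-1)p^{-1/8}/N\to\infty$. Chebyshev's inequality gives (T4).

For (T5), fix $J$ and put $X_i=N^{-1/2}\sum_{j\in J}z_{ij}$. Hoeffding's lemma gives $\mathbb Ee^{sX_i}\le e^{s^2/8}$, whence $\mathbb Ee^{X_i^2}\le\sqrt2$. Therefore
$$\mathbb P\Big(\sum_iX_i^2>n+2N\ln p\Big)\le p^{-2N}.$$
A union bound over at most $p^N$ sets finishes the proof. ∎

### 6.2. Proof of Lemma 5.4

Along a feasible segment on which the penalty does not exceed its initial value, the initial derivative of $L_n$ must be nonnegative.

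For (a), move the slope towards zero, which is feasible by (2.2). For (b), move $\gamma_k$ towards the vector obtained by exchanging its coordinates $1$ and $j$. Both the constraint and the penalty are convex and invariant under this exchange.

For (c), take $\varsigma=1$, the other case being symmetric. Decrease both $\gamma_{k0}$ and $\gamma_{k1}$ by a small $s>0$. If $\gamma_{k0}>0$, this is feasible. Otherwise $w_k(\bar x^0)>0$ forces $\sum_{j\ge2}\gamma_{kj}>0$, so $\|\gamma_k^+\|_1>\|\gamma_k^-\|_1$. The maximum in (2.2) then falls by $s$ while $|\gamma_{k0}|$ rises by $s$, and the move is again feasible. The derivative of $L_n$ along it is $G_{k0}+G_{k1}$. ∎

### 6.3. Proof of Lemma 5.5

Consider grid parameters $\psi'$ whose intercepts and slopes lie in $r\mathbb Z$ and are bounded by $\max(A_\gamma,A_\beta)+1$. Their precisions lie on a uniform grid of $[a_\Sigma,A_\Sigma]$ with mesh at most $r$ and $O(1/r)$ points. As $p\ge n$, at most $p^{C(l+1)}$ grid parameters have $\|\psi'\|_0=l$. For each of them,
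$$\mathbb E\,e^{-n\{L_n(s_{\psi'})-L_n(s_0)\}/2}\le e^{-nh_n^2(s_0,s_{\psi'})/2}.$$
By Markov's inequality and a union bound, with probability at least $1-1/p$ they all satisfy
$$h_n^2(s_0,s_{\psi'})\le L_n(s_{\psi'})-L_n(s_0)+Cr^2(\|\psi'\|_0+1). \tag{6.1}$$

Given $\psi$, round each intercept, slope and precision independently and without bias to a neighbouring grid value. Let $\mathbb E'$ denote expectation over the rounding. Then $r^2\mathbb E'\|\psi'\|_0=\Omega_r(\psi)$. For every $x$, the variances of the rounded $w_k(x)$, $v_k(x)$ and precisions sum to at most $S=\Omega_r(\psi)+3Kr^2$.

By independence, rounding lowers the expectation of each $\ln\phi_k(y)$ by at most $CS$, uniformly in $y$. Write
$$\ln s_\psi=\Lambda\big((w_k+\ln\phi_k)_k\big)-\Lambda(w),$$
where $\Lambda$ is log-sum-exp. Apply Jensen's inequality to the first term and $\nabla^2\Lambda\preceq I$ to the second. This gives
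$$\mathbb E'\ln s_{\psi'}(y|x)\ge\ln s_\psi(y|x)-CS\quad\text{for all }x,y.$$
Consequently $\mathbb E'L_n(s_{\psi'})\le L_n(s_\psi)+CS$, and
$$\mathbb E'h_n^2(s_\psi,s_{\psi'})\le\mathbb E'\mathrm{KL}_n(s_\psi,s_{\psi'})\le CS.$$
To finish, average (6.1) and use $\frac12h_n^2(s_0,s_\psi)\le h_n^2(s_0,s_{\psi'})+h_n^2(s_\psi,s_{\psi'})$. ∎

### 6.4. Proof of Lemma 5.6

The Hermite generating function gives $m_l=\int H_l(f-\phi)$ for $l\ge1$. Hence $M\le Ch(\phi,f)$ by the Cauchy–Schwarz inequality. By Lemma A.2 and compactness, $M$ is bounded below over all admissible weights and all $(a,e)$ with $\tau=1$. Homogeneity then gives $M\ge c\tau^{2K}$.

For small $\tau$, Taylor's formula along the path $(sa,s^2e)$, $0\le s\le1$, gives
$$\Big|f-\phi-\sum_{l=1}^{2K-1}\frac{m_l}{l!}H_l\phi\Big|\le C\tau^{2K}e^{-0.45y^2}.$$
Thus $|f-\phi|\le CMe^{-0.45y^2}$, while $f\ge ce^{-0.55y^2}$. It follows that
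$$\mathrm{KL}(\phi,f)\le\int(\phi-f)^2/f\le CM^2\le Ch^2(\phi,f).$$
When $\tau$ is not small, $h(\phi,f)$ is bounded below and $\mathrm{KL}(\phi,f)$ is bounded above. ∎

### 6.5. Proof of Lemma 5.7

In case 2, take nonuniform weights close to uniform, with $a_k=1/\pi_k-K$ and $e=0$. Then $m_1=0$ and $\sum_ka_k=\sum_k1/\pi_k-K^2>0$.

In case 1, set $e_k=-1+sa_k^*$ and multiply (5.6) by $e^{u^2/2}$. The conditions $m_0=1$ and $m_1=\dots=m_{2K-1}=0$ become
$$\sum_k\pi_k\big(e^{sa_k^*\partial^2/2}Q\big)(a_k)=\int Q\phi\quad\text{whenever }\deg Q\le2K-1. \tag{6.2}$$
Here $\partial$ is differentiation, so the exponential acts as a finite sum.

At $s=0$, Gauss–Hermite quadrature gives the solution $(\pi^*,a^*)$. The Jacobian in $(\pi,a)$ is invertible there, because the values of $Q$ and $Q'$ at the $K$ nodes can be prescribed freely. The implicit function theorem yields a smooth curve of solutions. Differentiating (6.2) at $s=0$ gives
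$$\sum_k\{\dot\pi_kQ(a_k^*)+\pi_k^*\dot a_kQ'(a_k^*)+\tfrac12\pi_k^*a_k^*Q''(a_k^*)\}=0.$$

Take $Q=H_KH_K'/K!$. The Hermite equation $H_K''-yH_K'+KH_K=0$ shows that
$$Q(a_k^*)=0,\qquad Q'(a_k^*)=1/\pi_k^*,\qquad Q''(a_k^*)=3a_k^*/\pi_k^*.$$
Therefore
$$\sum_k\dot a_k=-\frac32\sum_k(a_k^*)^2<0.$$
Since $\sum_ka_k^*=0$, a small negative $s$ gives $\sum_ka_k>0$. The weights remain admissible by continuity. ∎

## 7. Conclusions

In soft-max Gaussian MoE models, independent covariates and a sparse truth do not give the Lasso the fast rate. The slow rate of the $l_1$-oracle inequality is attained, and neither tuning nor another convex symmetric penalty on the gates avoids it. Even on homogeneous data, the penalty rewards an artificial split of the true regression, at a cost that we have determined up to constants. Capping the penalty removes both effects.

## Appendix A. Technical results

**Lemma A.1.** *If the pairs $(v_k,\Sigma_k)$ are distinct, the $Q_k$ are polynomials, and $\sum_kQ_k\,\phi(\cdot;v_k,\Sigma_k)=0$, then every $Q_k$ is zero.*

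*Proof.* Among the nonzero terms, the one with lexicographically largest $(\Sigma_k,v_k)$ would dominate as $y\to+\infty$. ∎

**Lemma A.2** (Zhang and Zhang [22]). *If all $\pi_k>0$ and $m_1=\dots=m_{2K}=0$ in (5.6), then $a=e=0$.*

*Proof.* We recall their argument. By homogeneity, assume $|e_k|<1$, and let $f=\sum_k\pi_k\phi(\cdot;a_k,1+e_k)$. Then $f-\phi$ is orthogonal to all polynomials of degree at most $2K$.

A nonzero combination of $K+1$ Gaussian densities with distinct variances has at most $2K$ zeros [10, Proposition 7]. Sign changes survive small perturbations of the variances, so $f-\phi$ has at most $2K$ sign changes. Integrating against the polynomial with simple roots at those points shows that $f=\phi$. Lemma A.1 concludes. ∎

**Lemma A.3** (Kolmogorov; see [17, Theorem 5.2.2]). *There are absolute constants $x_0,c_0>0$ with the following property. Let $X_i$ be independent and centred, with $|X_i|\le1$ and $s^2=\sum_i\mathbb EX_i^2$. If $x_0\le x\le c_0s$, then $\mathbb P(\sum_iX_i>xs)\ge e^{-x^2}$.*
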